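# Sharp conditions for weak convergence of local random fields of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator, centered and viewed through a window of the size of the bandwidth, is known to converge weakly to a Gaussian field under entropy conditions on the kernel. We consider bounded, compactly supported kernels with a prescribed mean-square modulus $\sigma$ and oscillation modulus $\omega$. Two integral conditions imply convergence at every Lebesgue point near which the density is bounded. They are also necessary for convergence over the whole class of kernels, provided $\sigma(r)\ge cr^\gamma$ for some $\gamma<d/2$; this proviso is automatic if $d\ge3$. For $\sigma(r)=r^\gamma$ with $\gamma\le 1$ and $\gamma<d/2$, the exact condition is $\omega(r)^2\log\log(1/r)\to0$. We also characterize the kernels for which convergence holds at almost every point of every density. For the uniform kernel on a convex body, this happens if and only if the translates of the body form a Vapnik–Červonenkis class.

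*AMS subject classifications:* 60F17, 62G07, 62G20.

*Keywords and phrases.* Weak convergence, kernel estimator, local empirical process, modulus of continuity, Lebesgue point.

## 1 Introduction and results

The asymptotic normality of a kernel density estimator has a functional version, in which the argument varies over a window as wide as the bandwidth. Nishiyama (1997) proved it at continuity points of the density for two kinds of compactly supported kernels. A *smooth* kernel is Hölder continuous, and a *monotone* kernel is a product of even functions that are non-increasing on $[0,\infty)$. The central limit theorem of Einmahl and Mason (1997) for local empirical processes covers kernels whose translates have a finite uniform entropy integral, and Varron (2016) gave the bracketing counterpart.

For a kernel with uniform modulus of continuity $\omega$, these methods lead to the integral condition of Jain and Marcus (1975), which forces $\omega(r)^2\log(1/r)\to0$. The local conditions of Andersen, Giné, Ossiander and Zinn (1988), applied to Euclidean cells, and the entropy condition considered by Nishiyama (2026) are of the same logarithmic order. General characterizations of Donsker classes, such as that of Talagrand (1987), leave a random supremum to be estimated.

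This paper determines the exact trade-off between mean-square and uniform regularity of the kernel. It then determines when all assumptions on the density can be dropped.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$, and let $|\cdot|$ be the maximum norm. A *kernel* is a bounded Borel function $K$ with compact support. We fix bandwidths with $b_n\downarrow0$ and $\lambda_n=nb_n^d\uparrow\infty$. Given $x_0$, put $Y_i=(X_i-x_0)/b_n$ and

$$\widehat f_n(x_0+b_nu)=\frac1{\lambda_n}\sum_{i=1}^nK(Y_i-u),\qquad Z^n(u)=\sqrt{\lambda_n}\,(\widehat f_n-E\widehat f_n)(x_0+b_nu).$$

We say that the *local CLT holds at $x_0$* if $Z^n\Longrightarrow Z$ in $\ell^\infty(U)$ for every bounded $U$, equivalently in $\ell^\infty_{\rm loc}(\mathbb R^d)$, where $Z$ is a centered Gaussian field with continuous paths and

$$EZ(u)Z(v)=f(x_0)\int K(y-u)K(y-v)\,dy.\tag{1}$$

A Lebesgue point of $f$ is called *regular* if $f$ is bounded near it. Every continuity point is regular.

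A *modulus* is a non-decreasing function $\varphi:(0,1]\to(0,\infty)$ such that $\varphi(0+)=0$ and $\varphi(r)/r$ is non-increasing. Write $\operatorname{osc}_rK(x)=\sup_{|h|\le r}|K(x+h)-K(x)|$. For moduli $\sigma$ and $\omega$, let $\mathcal K(\sigma,\omega)$ be the class of kernels such that, for some constant $L_K$ and all $r\in(0,1]$,

$$\sup_{|h|\le r}\|K(\cdot+h)-K\|_2\le L_K\sigma(r),\qquad \big\|(\operatorname{osc}_rK-L_K\omega(r))_+\big\|_2\le L_K\sigma(r).$$

The second requirement holds if $K$ has uniform modulus $O(\omega)$, but it also permits jumps. Two conditions on the moduli are relevant.

**Condition A (Gaussian part)**

$$\int_0^{1/2}\frac{\sigma(t)}{t\sqrt{\log(1/t)}}\,dt<\infty.$$

**Condition B (Poisson part)**

$$\lim_{r\downarrow0}\ \omega(r)^2\int_r^1\frac{dt}{t\,\log\big(e+\omega(r)/\sigma(t)\big)}=0.$$

**Theorem 1** *Let $\sigma$ and $\omega$ be moduli.*

(i) *Under Conditions A and B, the local CLT holds for every $K\in\mathcal K(\sigma,\omega)$ at every regular point of every density.*

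(ii) *Suppose that Condition A fails, or that Condition B fails and*

$$\sigma(r)\ge cr^\gamma\quad\text{for some }c>0\text{ and }\gamma<d/2.\tag{2}$$

*Then $\mathcal K(\sigma,\omega)$ contains a continuous, even probability density $K$ for which, whatever $f$ is, the local CLT fails at every regular point with $f(x_0)>0$. When Condition A holds, $K$ can be taken with uniform modulus $O(\omega)$.*

Since $\sigma(r)\ge\sigma(1)r$, assumption (2) is automatic for $d\ge3$. Integration over $[r,\sqrt r]$ shows that Condition A implies

$$\sigma(r)^2\log(1/r)\to0.\tag{3}$$

So Condition B is redundant if $\omega=\sigma$. This special case is the bracketing theorem for Euclidean cells, and it already includes the smooth and monotone kernels. In general $\omega$ can be far larger.

**Corollary 2** *Let $\sigma(r)=r^\gamma$ with $0<\gamma\le1$. If*

$$\omega(r)^2\log\log(1/r)\to0,\tag{4}$$

*then the local CLT holds for every $K\in\mathcal K(\sigma,\omega)$ at every regular point. It also holds at almost every point when $f\in L^p_{\rm loc}$ for some $p>1$. If $\gamma<d/2$ and (4) fails, the conclusion of Theorem 1(ii) holds, with a kernel of uniform modulus $O(\omega)$.*

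A density need not have any regular point, and need not belong to any $L^p_{\rm loc}$ with $p>1$. To treat all densities, let $\varepsilon_i$ be independent symmetric signs and put

$$\Gamma_m(K)=\operatorname*{ess\,sup}_{(y_1,\dots,y_m)\in[0,1]^{dm}}E\sup_{u\in\mathbb R^d}\Big|\sum_{i=1}^m\varepsilon_iK(y_i-u)\Big|.$$

**Theorem 3** *For any kernel $K$, the following are equivalent.*

(a) *For every density, the local CLT holds at almost every point.*

(b) *For every density, the local CLT holds at every Lebesgue point.*

(c) *The local CLT holds at $0$ for the uniform density on $[-\frac12,\frac12]^d$, and $\Gamma_m(K)=O(\sqrt m)$.*

**Corollary 4** (i) *Smooth kernels and monotone kernels satisfy* (b).

(ii) *Let $K$ be the uniform density on a convex body $A$. The local CLT holds at every regular point, and almost everywhere if $f\in L^p_{\rm loc}$ with $p>1$. Property* (a) *holds if and only if the translates of $A$ form a Vapnik–Červonenkis (VC) class. Thus* (a) *holds for all $A$ if $d\le2$, and fails for some $A$ in each dimension $d\ge3$.*

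The convergence statements pass to the residual fields $R^n(u)=\sqrt{\lambda_n}(\widehat f_n-f)(x_0+b_nu)$.

**Proposition 5** *Suppose that the local CLT holds at $x_0$, that $K$ is even with $\int K=1$, and that $f$ has a second-order Taylor expansion at $x_0$ with Hessian $J$. If $nb_n^{d+4}\to h<\infty$, then $R^n\Longrightarrow z_0+Z$ in $\ell^\infty_{\rm loc}(\mathbb R^d)$, where*

$$z_0=\frac{\sqrt h}2\int y^\top Jy\,K(y)\,dy.$$

**Remark.** In Nishiyama (1997) the bandwidth condition reads $nb_n^{5d}\to h$ and the factor $1/2$ is absent. The Taylor expansion gives the form stated here.

The main new points are Condition B, in both directions, and the necessity in Theorem 3. Several ingredients are borrowed. Sufficiency combines the adaptive truncation of Ossiander (1987) with Bennett's inequality; see Wellner (2017) for maximal inequalities of this type. The necessity of Condition A is an application of Fernique's theorem, and continuous kernels with unbounded Gaussian convolutions were already known (Kwapień, Marcus and Rosiński, 2006). The use of sparse peaks to destroy a central limit theorem goes back to Strassen and Dudley (1969). Here the peaks must come from translates of one function, and we obtain them from the universal sets of Alon, Bukh and Sudakov (2009). The bound $\Gamma_m=O(\sqrt m)$ is a type 2 inequality, whose relation to VC classes was studied by Pisier (1984).

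## 2 Proofs

We start with an extension of Ossiander's theorem adapted to our setting. Fix a cube $U$ and a cube $S\supset U+\operatorname{supp}K$. Write $\lambda=\lambda_n$, $g_u=K(\cdot-u)$ and

$$\mu_n(dy)=f(x_0+b_ny)1_S(y)\,dy,\qquad G_ng=\lambda^{-1/2}\sum_{i=1}^n\{g(Y_i)-Eg(Y_i)\}.$$

Thus $Z^n(u)=G_ng_u$, and $nP(Y_1\in dy)=\lambda\mu_n(dy)$ on $S$. The norm of $L^2(\mu_n)$ is denoted by $\|\cdot\|_n$. Suprema of jointly Borel functions over Borel sets are universally measurable, so the expectations below are well defined. Positive constants $c,C$ may change from line to line.

**Theorem 6** *Let $x_0$ be a Lebesgue point. Let $\Pi_1,\Pi_2,\dots$ be successively finer finite Borel partitions of $U$ with $\log\#\Pi_l=O(2^l)$. For a cell $D$, put $\Delta_D=\sup_{u,v\in D}|g_u-g_v|$. Let $s_l\downarrow0$ and $w_l\downarrow0$ be positive sequences such that, for all large $n$, all $l$ and all $D\in\Pi_l$,*

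$$\sup_{u,v\in D}\|g_u-g_v\|_n\le s_l,\qquad \|(\Delta_D-w_l)_+\|_n\le s_l.\tag{5}$$

*Assume that*

$$\sum_l2^{l/2}s_l<\infty,\qquad \beta_L:=w_L^2\sum_{l\le L}\frac{2^l}{\log(e+w_L/s_l)}\to0.\tag{6}$$

*Then $Z^n\Longrightarrow Z$ in $\ell^\infty(U)$, and $Z$ has continuous paths.*

*Proof.* [A finite maximum.] Let $h_1,\dots,h_N$ vanish off $S$, with $|h_j|\le\theta$ and $\|h_j\|_n\le s$, and let $H\ge\log 2N$. For $t>0$,

$$\log E\exp(\pm t\sqrt\lambda\,G_nh_j)\le\lambda s^2\theta^{-2}(e^{t\theta}-1-t\theta).$$

Put $x=\theta^2H/(\lambda s^2)$. Jensen's inequality gives

$$\sqrt\lambda\,E\max_j|G_nh_j|\le\frac Ht\Big\{1+\frac{e^{t\theta}-1-t\theta}{x}\Big\}.$$

Take $t\theta=\sqrt x$ if $x\le e^2$, and $t\theta=\log x$ otherwise. We get

$$E\max_j|G_nh_j|\le C\Big\{s\sqrt H+\frac{\theta H}{\sqrt\lambda\,\log(e+x)}\Big\}.\tag{7}$$

[Chaining.] Since $2^{l/2}s_l\to0$, dominated convergence gives

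$$\sum_{j=0}^{L-1}\frac{2^{-j}}{\log(e+2^{-L/2}/s_{L-j})}\to0.$$

Replacing $w_l$ by $w_l\vee2^{-l/2}$ therefore preserves (5) and (6), and we assume $w_l\ge2^{-l/2}$.

Fix $l_0$ and $\epsilon>0$. Let $L$ be the first index with $w_L\sqrt\lambda\le\epsilon$. For large $n$ we have $L>l_0$ and $s_L\le w_L$. Put

$$t_l=s_l\sqrt{\lambda2^{-l}},\qquad\theta_l=2w_l+t_l.$$

Choose a point in each cell. Let $\pi_lu$ be the point chosen in the cell $D\in\Pi_l$ containing $u$, and write $\Delta_l=\Delta_D$. Let $\tau=\tau(u,y)$ be the first $l\in[l_0,L)$ with $\Delta_l(y)>\theta_l$, or $L$ if there is none. For large $n$ we have $\theta_{l_0}>2\sup|K|$, and so $\tau>l_0$. Hence

$$g_u-g_{\pi_{l_0}u}=\sum_{l=l_0}^{L-1}(g_{\pi_{l+1}u}-g_{\pi_lu})1_{\{\tau>l\}}+\sum_{l=l_0+1}^{L}(g_u-g_{\pi_lu})1_{\{\tau=l\}}.\tag{8}$$

For the second sum we use the fact that $|g|\le B$ implies $|G_ng|\le G_nB+2\sqrt\lambda\int B\,d\mu_n$. Put $B_l=(\Delta_l-w_l)_+1_{\{\tau=l\}}$. For $l<L$, the $l$-th term is bounded in absolute value by $2B_l$. Moreover $B_l\ge t_l$ on $\{\tau=l\}$, so

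$$\sqrt\lambda\int B_l\,d\mu_n\le\sqrt\lambda\,s_l^2/t_l=2^{l/2}s_l.$$

The $L$-th term is bounded by $B_L+w_L1_S$. Both $\sqrt\lambda\int(B_L+w_L1_S)\,d\mu_n$ and $E|G_n(w_L1_S)|$ are at most $C\epsilon$.

For $l_0\le l<L$, consider the $l$-th term of the first sum in (8), and the function $B_{l+1}$. Each depends on $u$ only through its cell in $\Pi_{l+1}$, is bounded by $\theta_l$, and has norm at most $s_l$. Apply (7), treating the cases $t_l\ge w_l$ and $t_l<w_l$ separately. The expected maximum of $|G_n|$ over these functions is at most $C(2^{l/2}s_l+T_l)$, where

$$T_l=\frac{w_l2^l}{\sqrt\lambda\,\log(e+x_l)},\qquad x_l=\frac{w_l^22^l}{\lambda s_l^2}.$$

Consequently

$$E\sup_{u\in U}|Z^n(u)-Z^n(\pi_{l_0}u)|\le C\Big\{\epsilon+\sum_{l\ge l_0}2^{l/2}s_l+\sum_{l=l_0}^{L-1}T_l\Big\}.\tag{9}$$

[The last sum.] Put $\kappa_l=w_l\sqrt\lambda$, so that $\kappa_l>\epsilon$ for $l<L$. From $w_l^22^l\ge1$ we get $w_l/s_l\le\kappa_l\sqrt{x_l}$, and hence

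$$\log(e+w_l/s_l)\le2\log(e+\kappa_l)\log(e+x_l).$$

Therefore

$$T_l\le\frac{2\log(e+\kappa_l)}{\kappa_l}\cdot\frac{w_l^22^l}{\log(e+w_l/s_l)}.$$

For $k\ge0$, consider the indices $l\in[l_0,L)$ with $2^k\epsilon<\kappa_l\le2^{k+1}\epsilon$. If $j$ is the largest of them, then $w_j\le w_l\le2w_j$ for all of them. So their second factors add up to at most $4\beta_j$. It follows that

$$\sum_{l=l_0}^{L-1}T_l\le8\sup_{j\ge l_0}\beta_j\sum_{k\ge0}\frac{\log(e+2^{k+1}\epsilon)}{2^k\epsilon}.$$

In (9), let $n\to\infty$, then $l_0\to\infty$, and then $\epsilon\downarrow0$. This proves asymptotic equicontinuity along the partitions.

[The limit.] At a Lebesgue point, $\mu_n$ converges in total variation to $f(x_0)$ times Lebesgue measure on $S$. So the covariances of $Z^n$ converge to (1). The summands are $O(\lambda^{-1/2})$, and Lindeberg's theorem gives finite-dimensional convergence. By Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996), $Z^n$ converges to a tight Gaussian limit. By their Example 1.5.10, its paths are continuous for the pseudo-metric $\sqrt{f(x_0)}\|g_u-g_v\|_2$. As translation is continuous in $L^2$, they are continuous in the usual sense. □

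*Proof of Theorem 1(i).* Put $\rho_l=2^{-2^l}$, $s_l=\sigma(\rho_l)$ and $w_l=\omega(\rho_l)$. Let $\Pi_l$ be the partition of $U$ by dyadic cubes of side $\rho_l$. For $u\in D\in\Pi_l$ we have $\Delta_D\le2\operatorname{osc}_{\rho_l}K(\cdot-u)$. At a regular point the densities of $\mu_n$ are eventually uniformly bounded. Hence (5) holds after $K$ is multiplied by a small constant. Splitting the integrals in Conditions A and B into the intervals $[\rho_l,\rho_{l-1}]$, on which $\sigma\ge s_l$, gives (6). □

For the counterexamples, fix an even Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-2,2]^d$ and vanishes off $[-3,3]^d$. The next lemma gives a function with small integral, a single translate of which has height at least $a$ at any prescribed $c_*a^{-2}$ points.

**Lemma 7** *Assume (2) and Condition A, and suppose that Condition B fails. There are constants $\alpha,c_*,C>0$ with the following property. For every $\eta\in(0,\frac12)$ there are arbitrarily small $r>0$ such that $a=\omega(r)$ satisfies $a^2\log(1/r)\ge c_*$, and such that some even function $H$ supported in $[-3,3]^d$ satisfies:*

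(a) $0\le H\le2a$, $\ \operatorname{Lip}(H)\le Ca/r$, *and* $\int H\le C\eta^2a$;

(b) $\|H(\cdot+h)-H\|_2\le C\eta^\alpha\sigma(|h|)$ *for* $0<|h|\le1$;

(c) *whenever $m\le c_*a^{-2}$ and $y_1,\dots,y_m\in[-1,1]^d$, there is $u$ with $|u|\le\eta a$ and $H(y_i-u)\ge a$ for all $i$.*

*Proof.* We use Theorem 1.2 of Alon, Bukh and Sudakov (2009). It states that a sufficiently large finite group $\mathbb G$ has a subset of size at most $36|\mathbb G|^{1-1/k}(\log|\mathbb G|)^{1/k}$ that contains a translate of every $k$-element subset. Such a set is called $k$-universal.

[Choice of scales.] By (2) we can choose $\alpha,\zeta\in(0,1)$ and an integer $B\ge2$ with

$$(2+2\alpha)\gamma<\zeta d(1-1/B).\tag{10}$$

In this proof $\rho_l=2^{-B^l}$. Let $r\downarrow0$ along a sequence on which the expression in Condition B is bounded away from zero. Then $a^2\log(1/r)$ is bounded away from zero too. Let $L$ be the largest index with $\rho_L\ge r$. Splitting the integral into the intervals $[\rho_{l+1},\rho_l]$ gives, for small $r$,

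$$\sum_{l=1}^L\frac{B^l}{\log(e+a/\sigma(\rho_l))}\ge ca^{-2}.\tag{11}$$

We thin out this sum in two steps. First put $v_l=\sigma(\rho_l)\vee\rho_{l-1}$ and discard the indices with $v_l>\eta a$. By (3), $v_l^2B^l\to0$. So, for fixed $\eta$, the sum of $B^l$ over the discarded indices is $o(a^{-2})$.

Next, for each integer $i$, keep only the largest remaining $l$ with $\sigma(\rho_l)\in(2^{-i-1},2^{-i}]$. This reduces the sum by a factor of at most $4$.

Let $\Lambda$ be the set of retained indices, and put $q_l=\sigma(\rho_l)/a$. For small $r$, (11) holds with the sum restricted to $\Lambda$ and with a constant independent of $\eta$. Also $\min\Lambda\to\infty$ as $r\downarrow0$, and

$$\max_{l\in\Lambda}q_l\le\eta,\qquad\sum_{l\in\Lambda}q_l^\alpha\le C\eta^\alpha.\tag{12}$$

[One scale.] For $l\in\Lambda$ put

$$M_l=\frac{\rho_{l-1}}{2\rho_l},\quad \mathbb G_l=(\mathbb Z/M_l\mathbb Z)^d,\quad\delta_l=q_l^{2+2\alpha},\quad k_l=\Big\lfloor\frac{\zeta\log|\mathbb G_l|}{\log(1/\delta_l)}\Big\rfloor.$$

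For $a\le1$, (2) gives $\log(1/\delta_l)\le(2+2\alpha)\gamma B^l\log2+C$. On the other hand, $\log|\mathbb G_l|\sim d(1-1/B)B^l\log2$. By (10), $k_l\ge1$ for all $l\in\Lambda$ once $r$ is small. Rounding down therefore costs at most a factor $2$, and (11) gives

$$\sum_{l\in\Lambda}k_l\ge c_*a^{-2}.\tag{13}$$

Since $\delta_l^{k_l}\ge|\mathbb G_l|^{-\zeta}\ge(\log|\mathbb G_l|)/|\mathbb G_l|$, the group $\mathbb G_l$ has a $k_l$-universal set of density at most $36\delta_l$. Let $E_l$ be the union of the cubes $\rho_l(z+[0,1)^d)$, $z\in\mathbb Z^d$, for which $z$ modulo $M_l$ lies in this set. Any $k_l$ points of $\mathbb R^d$ can be moved into $E_l$ by one common translation of length at most $\rho_{l-1}/2$. Put

$$\varphi_l(x)=\chi(x)\min\big\{1,\,(2-\operatorname{dist}(x,E_l)/\rho_l)_+\big\}.$$

This function is $C/\rho_l$-Lipschitz and vanishes off a set of measure $C\delta_l$. Hence

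$$a\|\varphi_l(\cdot+h)-\varphi_l\|_2\le Cq_l^\alpha\sigma(\rho_l)\min(1,|h|/\rho_l)\le Cq_l^\alpha\sigma(|h|).$$

[All scales.] Put $\varphi=\max_{l\in\Lambda}\varphi_l$ and $H(x)=a\{\varphi(x)+\varphi(-x)\}$. Properties (a) and (b) follow from the preceding bounds, (12) and $\rho_l\ge r$.

To prove (c), use (13) to assign the points to the indices $l\in\Lambda$, at most $k_l$ to each. Going through $\Lambda$ in increasing order, choose $u_l$ with $|u_l|\le\rho_{l-1}/2$ so that

$$y_i-\sum_{j\in\Lambda,\,j\le l}u_j\in E_l\quad\text{for each }y_i\text{ assigned to }l.$$

Put $u=\sum_lu_l$. Then $|u|\le\rho_{\min\Lambda-1}\le\eta a$ and $\sum_{j>l}|u_j|\le\rho_l$. So $\varphi_l(y_i-u)=1$ for each $y_i$ assigned to $l$. □

*Proof of Theorem 1(ii).* In both cases we construct a nonzero, nonnegative kernel, which can then be normalized.

[The case where A holds and B fails.] Apply Lemma 7 repeatedly to obtain $\eta_q,r_q,a_q,H_q$ for $q=1,2,\dots$. At each step choose first $\eta_q$ and then $r_q$, so that

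$$\eta_q\le2^{-q-1},\qquad\eta_q\sum_{j<q}\operatorname{Lip}(H_j)\le2^{-q},\qquad a_q\le\frac{a_{q-1}}2,\qquad\frac{a_q}{r_q}\ge\frac{2a_{q-1}}{r_{q-1}}.$$

The last requirement can be met because $a_q^2\log(1/r_q)\ge c_*$. Put $K=\sum_qH_q$. Summing two geometric series, over $r_q\le t$ and over $r_q>t$, gives

$$\sum_qa_q\min(1,t/r_q)\le4\omega(t).\tag{14}$$

So $K$ has uniform modulus $O(\omega)$ by (a), and mean-square modulus $O(\sigma)$ by (b).

Let $x_0$ be regular with $f(x_0)>0$. Put $m=\lfloor c_*a_q^{-2}\rfloor$, and let $n=n_q$ be the first index with $f(x_0)\lambda_n\ge m$. Since $\lambda_{n+1}\le2\lambda_n$, we have $\lambda\asymp m\asymp a_q^{-2}$. The number of $Y_i$ in $[-1,1]^d$ is binomial with mean at least $(2-o(1))m$. So, with probability tending to one, (c) supplies a random $u$ with $|u|\le\eta_qa_q$ and $\sum_iH_q(Y_i-u)\ge ma_q$.

Write $K=K'+K''$ with $K'=\sum_{j<q}H_j$, and let $Z^n=Z'+Z''$ be the corresponding decomposition. By (a), $\sqrt\lambda\int K''\le C4^{-q}$. Since $f$ is bounded near $x_0$, we obtain $E|Z''(0)|\le C4^{-q}$, and on the event above

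$$Z''(u)\ge ma_q/\sqrt\lambda-C4^{-q}\ge c>0$$

for large $q$. If $N$ is the number of $Y_i$ in $[-4,4]^d$, then

$$\sup_{|v|\le\eta_qa_q}|Z'(v)-Z'(0)|\le2^{-q}a_q\lambda^{-1/2}(N+EN),$$

and the right side has expectation $O(2^{-q})$. Thus

$$P\Big(\sup_{|v|\le\eta_qa_q}|Z^{n_q}(v)-Z^{n_q}(0)|\ge c/2\Big)\to1.$$

This excludes convergence to a continuous field.

[The case where A fails.] Let $N_l=2^{2^l}$, $s_l=\sigma(1/N_l)$ and $c_l=s_l-s_{l+1}$ for $l\ge1$. Now $\sum2^{l/2}s_l=\infty$. Since $s_l=\sum_{j\ge l}c_j$, also $\sum2^{l/2}c_l=\infty$. The series still diverges when restricted to $\Lambda=\{l:c_l\ge4^{-l}\}$.

The Rudin–Shapiro signs $\xi_k$ satisfy $|\sum_{k<N}\xi_kz^k|\le\sqrt{2N}$ for $|z|=1$ and $N$ a power of two (Rudin, 1959). Put

$$P_l(t)=N_l^{-1/2}\sum_{k=0}^{N_l-1}\xi_k\cos2\pi(N_l+k)t,\qquad P=\sum_{l\in\Lambda}c_lP_l.$$

Then $|P_l|\le\sqrt2$, and $|P_l'|\le CN_l$ by Bernstein's inequality. The uniform modulus of $P$ at $t$ is thus at most $C\sum_{l\in\Lambda}c_l\min(1,N_lt)$. The terms with $N_lt\ge1$ add up to at most $\sigma(t)$. Because $c_l\ge4^{-l}$ on $\Lambda$, the others add up to at most $C$ times the last of them, which is at most $\sigma(t)$. Hence

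$$K(x)=\chi(x)\{1+\|P\|_\infty+P(x^{(1)})\}$$

has uniform modulus $O(\sigma)$, where $x^{(1)}$ is the first coordinate. In particular $K\in\mathcal K(\sigma,\omega)$.

The spectra of the $P_l$ are disjoint. Let $e_1$ be the first unit vector. For $l\in\Lambda$ and $1/N_l\le t\le1/2$, Parseval's identity gives

$$\|K(\cdot+te_1)-K\|_2^2\ge\frac{c_l^2}{N_l}\sum_{k=N_l}^{2N_l-1}(1-\cos2\pi kt)\ge c_l^2\Big(1-\frac1{N_l\sin\pi t}\Big)\ge\frac{c_l^2}2.$$

Let $N(\epsilon)$ be the covering number of $[0,1/2]$ for the intrinsic metric of the stationary process $Z(te_1)$. We have shown that $N(\epsilon)\ge N_l/2$ whenever $l\in\Lambda$ and $\epsilon<c\,c_l$. Therefore

$$\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon\ge c\sum_{l\in\Lambda}2^{l/2}c_l=\infty.$$

By Fernique's theorem (Ledoux and Talagrand, 1991, Chapter 13), a stationary Gaussian process with continuous paths has a finite entropy integral on compact intervals. So no continuous field has covariance (1). □

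*Proof of Corollary 2.* Condition A is clear. With $a=\omega(r)\le1$, the integral in Condition B is

$$\int_0^{\log(1/r)}\frac{dx}{\log(e+ae^{\gamma x})}.$$

The denominator lies between $1$ and $2+\gamma x$, and it is at least $\gamma x/2$ when $x\ge(2/\gamma)\log(1/a)$. For small $r$, the integral therefore lies between $c\log\log(1/r)$ and $C\{\log(1/a)+\log\log(1/r)\}$. So Condition B is equivalent to (4), for every $\gamma$, and Theorem 1 applies.

Now let $f\in L^p_{\rm loc}$ with $1<p<\infty$. Almost every $x_0$ is a Lebesgue point of both $f$ and $f^p$. At such a point, Hölder's inequality gives $\|g\|_n\le C\|g\|_2^{1-1/p}$ for uniformly bounded $g$. The proof of Theorem 1(i) then goes through with $s_l=C\rho_l^{\gamma(1-1/p)}$, since a constant factor in $s_l$ does not affect (6). □

*Proof of Theorem 3.* Let $\mathcal G$ be either $\{g_u:u\in U\}$ or $\mathcal G_\delta=\{g_u-g_v:u,v\in U,\ |u-v|\le\delta\}$. For a finite measure $\nu$ on $S$, let $V_1,V_2,\dots$ be the points of a Poisson process with intensity $\nu$, and put

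$$\Phi(\nu)=E\sup_{g\in\mathcal G}\Big|\sum_i\varepsilon_ig(V_i)\Big|.$$

By superposition and Jensen's inequality, $\Phi$ is increasing and subadditive. We claim that, at a Lebesgue point,

$$c\lambda^{-1/2}\Phi(\lambda\mu_n)-o(1)\le E\|G_n\|_{\mathcal G}\le C\lambda^{-1/2}\Phi(\lambda\mu_n).\tag{15}$$

Indeed, $A_k=E\sup_{g}|\sum_{i\le k}\varepsilon_ig(Y_i)|$ is increasing and subadditive in $k$. Also $\Phi(\lambda\mu_n)=EA_N$, where $N$ is Poisson with mean $n$. Hence $P(N\ge n)A_n\le\Phi(\lambda\mu_n)\le2A_n$. The symmetrization inequalities give

$$\tfrac12\sqrt\lambda\,E\|G_n\|_{\mathcal G}\le A_n\le2\sqrt\lambda\,E\|G_n\|_{\mathcal G}+\sqrt n\sup_g|Eg(Y_1)|.$$

The last term is $O(\sqrt n\,b_n^d)=o(\sqrt\lambda)$, which proves (15).

We also need Hoffmann-Jørgensen's inequality (van der Vaart and Wellner, 1996, Proposition A.1.5). Applied to the difference of two independent copies, it gives an absolute constant $p_0>0$ such that

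$$P(\|G_n\|_{\mathcal G}>t)\le p_0\quad\text{implies}\quad E\|G_n\|_{\mathcal G}\le C(t+\lambda^{-1/2}\sup|K|).\tag{16}$$

[(c) implies (b).] Write $\Phi_\delta$ for $\Phi$ when $\mathcal G=\mathcal G_\delta$. For the uniform density, $\mu_n$ is eventually Lebesgue measure $\mathrm{Leb}$ on $S$. The local CLT for this density, together with (16) and (15), gives

$$\lim_{\delta\downarrow0}\limsup_n\lambda^{-1/2}\Phi_\delta(\lambda\,\mathrm{Leb})=0.$$

Next, $\Phi_\delta(\nu)\le C\sqrt{\nu(S)}$ for every absolutely continuous $\nu$. To see this, cut $S$ into finitely many pieces, each inside a unit cube. Given that a piece contains $m$ points, their joint law is absolutely continuous, so the piece contributes at most $2\Gamma_m\le C\sqrt m$.

Let $x_0$ be a Lebesgue point of any density $f$, and let $k\ge f(x_0)$ be an integer. Monotonicity and subadditivity give

$$\lambda^{-1/2}\Phi_\delta(\lambda\mu_n)\le k\lambda^{-1/2}\Phi_\delta(\lambda\,\mathrm{Leb})+C\Big(\int_S|f(x_0+b_ny)-f(x_0)|\,dy\Big)^{1/2}.$$

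By (15), $Z^n$ is asymptotically equicontinuous. Finite-dimensional convergence holds as in Theorem 6.

[(b) implies (a).] This is Lebesgue's differentiation theorem.

[(a) implies (c).] For the uniform density, the law of $Z^n$ on $U$ at any interior point eventually coincides with its law at $0$. This gives the first half of (c).

Suppose that the second half fails, and choose $m_k$ with $\Gamma_{m_k}>2^k\sqrt{m_k}$. By the density theorem there are cubes $Q_{k,1},\dots,Q_{k,m_k}\subset[0,1]^d$ such that the expectation defining $\Gamma_{m_k}$ exceeds $2^k\sqrt{m_k}$ on at least half of their product. Let $p_k$ be the average of the uniform densities on these cubes, extended $\mathbb Z^d$-periodically. Let $n_k$ be the first index with $\lambda_{n_k}\ge2^km_k$, so that $\lambda_{n_k}\le2^{k+1}m_k$ for large $k$. Put

$$f(x)=c_0\,1_{[-2,2]^d}(x)\sum_{k\ge1}2^{-k}p_k(x/b_{n_k}).$$

The integrals of $p_k(x/b_{n_k})$ over $[-2,2]^d$ are bounded in $k$, so $c_0>0$ can be chosen to make $f$ a density.

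Let $x_0\in[-1,1]^d$ be a Lebesgue point of $f$. Take $U\supset[0,2]^d-\operatorname{supp}K$ and $\mathcal G=\{g_u:u\in U\}$. For $n=n_k$, choose $z\in[0,1)^d$ with $x_0/b_n+z\in\mathbb Z^d$. For large $k$,

$$\lambda\mu_n\ge c_0\sum_{i=1}^{m_k}\mathrm{Unif}(Q_{k,i}+z).$$

Regard the right side as the intensity of a union of $m_k$ independent Poisson processes, and retain one point from each nonempty process. By Jensen's inequality,

$$\Phi(\lambda\mu_n)\ge(1-e^{-c_0})\,2^{k-1}\sqrt{m_k}.$$

By (15), $E\sup_U|Z^{n_k}|\ge c2^{k/2}-o(1)$. By (16), $\sup_U|Z^n|$ is not bounded in probability. This happens at almost every $x_0\in[-1,1]^d$, contradicting (a). □

*Proof of Corollary 4.* A smooth kernel belongs to $\mathcal K(\sigma,\sigma)$ with $\sigma$ a power of $r$. The process $m^{-1/2}\sum_i\varepsilon_iK(y_i-u)$ is sub-Gaussian for a Hölder metric and vanishes off a fixed cube. So Dudley's entropy bound gives $\Gamma_m=O(\sqrt m)$.

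For the indicator of a convex subset of a fixed cube, $\operatorname{osc}_r$ vanishes off a set of measure $O(r)$. Such indicators, and their mixtures, thus belong to $\mathcal K(\sqrt r,\sqrt r)$, and Corollary 2 applies to them. We also use the standard bound $C\sqrt{Vm}$ for the expected Rademacher supremum over a class of sets of VC dimension $V$. A monotone kernel is a mixture of indicators of boxes, as one sees by writing each factor as the integral of the indicators of its level sets. Boxes form a VC class. Theorem 3 now gives (i) and the sufficiency of the VC property in (ii).

Suppose that the translates of $A$ shatter arbitrarily large sets. We may assume that $0$ is interior to $A$. Each shattered set lies in a translate of $A$. By passing to subsets and translating, we find a shattered $m$-point subset of $(0,1)^d$ for every $m$. Multiply its points, and the $2^m$ translation vectors that shatter it, by $1-\eta$ with $\eta$ small. Each point is then interior or exterior to each of these translates, with the same incidences as before. Hence an open set of $m$-tuples is shattered, and $\Gamma_m(1_A)\ge m/2$. By Theorem 3, (a) fails.

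Finally, Naszódi and Taschuk (2010, Theorem 3 and Example 4) showed that the translates of a planar convex body have VC dimension at most $3$, and that the VC dimension is infinite for some convex body $A\subset\mathbb R^3$. For $d>3$ take $A\times[0,1]^{d-3}$. The case $d=1$ is clear. □

*Proof of Proposition 5.* The first moments of $K$ vanish. So, uniformly for bounded $u$,

$$R^n(u)-Z^n(u)=\sqrt\lambda\int K(y)\{f(x_0+b_n(u+y))-f(x_0+b_nu)\}\,dy=\sqrt\lambda\,b_n^2\Big\{\frac12\int y^\top Jy\,K(y)\,dy+o(1)\Big\}.$$

Since $\sqrt\lambda\,b_n^2\to\sqrt h$, the assertion follows. □

## 3 Remarks

**A kernel beyond both entropy conditions.** Take $\sigma(r)=r^{1/4}$ and $\omega(r)=(\log\log(e^e/r))^{-1/2}$, so that Condition B fails. With $H_q$ as in the proof of Theorem 1(ii), put $K=\sum_qH_q/q$. Its uniform modulus is at most a multiple of the modulus $\sum_qq^{-1}a_q\min(1,r/r_q)$, which is $o(\omega(r))$ by (14). So Corollary 2 gives the local CLT for $K$.

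Now put $a'_q=a_q/q$ and $m=\lfloor c_*a_q^{-2}\rfloor$. The functions

$$K(\cdot-u)-\sum_{j<q}H_j/j,\qquad|u|\le\eta_qa_q,$$

are bounded by $Ca'_q$, and their means under the uniform law on $[-1,1]^d$ are $o(a'_q)$. By Lemma 7(c), for large $q$ and every sample of size $m$ from this law, one of them has sample mean exceeding its expectation by at least $a'_q/2$.

If $N$ brackets of $L^2$ size $\epsilon a'_q$ cover these functions, Hoeffding's inequality bounds the expected largest deviation by $Ca'_q(\epsilon+\sqrt{m^{-1}\log2N})$. By symmetrization, the same bound holds if $N$ balls of that radius cover them in every empirical $L^2$ norm. So both entropies at radius $ca'_q$ are at least $cm$. Since $a'_q\sqrt m\ge c/q$ and $a'_{q+1}\le a'_q/2$, both entropy integrals for the translates of $K$ diverge. This kernel therefore satisfies neither the entropy hypothesis of Einmahl and Mason (1997) nor that of Varron (2016).

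**Scope.** Theorem 1 characterizes classes of kernels given by two moduli. An individual kernel may satisfy the local CLT although its moduli violate Condition A or B. For $d\le2$, we make no claim that Condition B is necessary when (2) fails.
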